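\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbs}{\mathbb S}
\newcommand{\bE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\dist}{\mathsf d}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Hess}{\operatorname{Hess}}

\title[Collective optimization without cutoffs]{Collective optimization without cutoffs on compact symmetric spaces: global regularity versus finite-time blow-up}
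\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the intrinsic consensus-based optimization dynamics of Huang, Kim and Park without the cutoffs that confine it to a convex ball. The logarithmic map is then discontinuous, and it enters both the drift and a degenerate diffusion coefficient. Consider a compact symmetric space whose cut locus has codimension at least three, such as $\bbs^d$ with $d\ge3$ or a simply connected compact Lie group. For every Lipschitz objective and every initial law with bounded Newtonian potential, we prove that the mean-field equation has a unique global weak solution and that its consensus field stays Lipschitz. The $N$-particle algorithm approximates it on bounded time intervals with mean-square error $O(N^{-1}+\Delta t)$.

Global regularity is false on $\bbs^2$. For every Lipschitz objective that has a unique minimizer and is invariant under a quarter turn, every positive noise level and every sufficiently large inverse temperature, the solution starting from the uniform law blows up in finite time. Its $L^p$ norms, $p>2$, and the Lipschitz constant of its field become unbounded. The same happens for the spherical Ackley function and, for lifted data, on $SO(3)$.
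\end{abstract}

\maketitle

\section{Introduction}

Consensus-based optimization (CBO) \cite{PTTM} minimizes a function using only its values. Particles drift toward their Gibbs-weighted average and are perturbed by a noise proportional to that drift. The Euclidean theory has three parts: the mean-field equation is well posed and regular \cite{CCTT,FS}, the particles approximate it \cite{GHV}, and its solution approaches the minimizer \cite{FKR}. Extrinsic models on hypersurfaces and spheres were analyzed in \cite{FHPS1,FHPS2}. Huang, Kim and Park \cite{HKP} proposed a model that uses only the Riemannian structure, and studied it inside a convex ball. We ask whether the Euclidean theory extends to their model on the whole manifold.

\medskip
\noindent\textbf{Intrinsic CBO.}
Our standing assumptions are the following.

\smallskip
\noindent\textbf{(M)} \textit{$M$ is a closed connected Riemannian manifold of dimension $d\ge2$, with distance $\dist$ and diameter $D$.}

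\smallskip
\noindent\textbf{(E)} \textit{The objective $\cE:M\to\bbr$ is Lipschitz, and $\min\cE=0$.}

\smallskip
Fix $\lambda,\sigma>0$ and $\alpha\ge0$, and let $w=e^{-\alpha\cE}$. For a probability measure $\rho$ on $M$, define the Gibbs measure and the \emph{consensus field} by
\[
\mu[\rho]:=\frac{w\rho}{\int w\dd\rho},\qquad u(\rho;x):=\int_M\log_xy\dd\mu[\rho](y),
\]
where $\log_xy:=0$ for $y\in\Cut(x)$. With independent Brownian motions and the empirical measure $\rho^N_t$, the particle system is
\begin{equation}\label{particle}
\mathrm dx_i=\lambda u(\rho^N_t;x_i)\dd t+\sigma|u(\rho^N_t;x_i)|\dd B_i^M,\qquad i=1,\dots,N.
\end{equation}
Algorithm 1 of \cite{HKP}, with its cutoffs set equal to one, reads
\begin{equation}\label{scheme}
x_i^{k+1}=\exp_{x_i^k}\big(\lambda\Delta t\,u_i^k+\sigma\sqrt{\Delta t}\,|u_i^k|V_i^k\big),\qquad u_i^k:=u\Big(\frac1N\sum_j\delta_{x_j^k};x_i^k\Big),
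\end{equation}
where the $V_i^k$ are independent standard Gaussian tangent vectors. The formal limit of both is
\begin{equation}\label{PDE}
\partial_t\rho_t=-\lambda\operatorname{div}(u_t\rho_t)+\frac{\sigma^2}{2}\Delta\big(|u_t|^2\rho_t\big),\qquad u_t:=u(\rho_t;\cdot).
\end{equation}

\medskip
\noindent\textbf{Why remove the cutoffs?}
In \cite{HKP}, the drift and the noise are switched off outside a ball of radius less than half the injectivity radius. For convergence, this ball must already contain the minimizer. The experiments of that paper on $\bbs^2$ and $SO(3)$ instead run \eqref{scheme} from the uniform law, so its theorems do not cover them. The passage $N\to\infty$ is also left formal there.

\medskip
\noindent\textbf{Geometric difficulties.}
\begin{enumerate}
\item \emph{A discontinuous kernel inside a degenerate noise.} The coefficients of \eqref{particle} are discontinuous, so the Lipschitz theory of \cite{Sz} does not apply. The noise vanishes at the zeros of $u$, so uniformly parabolic estimates do not apply either.
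\item \emph{Feedback through the cut locus.} Mass can accumulate at a zero of $u$, at a rate of order $\sigma^2|\nabla u|^2$. Mass accumulated at $x$ in turn steepens $u$ near $\Cut(x)$. This loop is absent in Euclidean space, where $\nabla u=-I$.
\end{enumerate}

\medskip
\noindent\textbf{Our approach.}
On a sphere, $|\nabla u(x)|$ is controlled by the integral of $1/\dist(\cdot,-x)$ against $\rho$. Near its pole, the function $1/r$ is, up to lower-order terms, superharmonic when $d\ge3$ and strictly subharmonic when $d=2$. This sign decides whether the feedback can run away. More generally, we show that the Newtonian potential
\[
\cU(\rho):=\sup_{z\in M}\int_M\dist(y,z)^{2-d}\dd\rho(y),\qquad d\ge3,
\]
obeys an a priori bound independent of $\alpha$ and $\cE$. It controls $\nabla u$ under the following assumption.

\smallskip
\noindent\textbf{(C)} \textit{$M$ is a symmetric space, $d\ge3$, and the cut locus of a point is covered by finitely many Lipschitz images of $[0,1]^{d-3}$.}

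\smallskip
\noindent This holds for $\bbs^d$ with $d\ge3$, for all simply connected compact Lie groups with bi-invariant metrics, and for quaternionic Grassmannians (Lemma \ref{lem:examples}). Every bounded density has $\cU<\infty$.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item Under \textbf{(C)} and $\cU(\rho_0)<\infty$, equation \eqref{PDE} has a unique global weak solution, and its field stays Lipschitz. The particle system with independent initial positions of law $\rho_0$ is globally well posed. No relation between $\lambda,\sigma,\alpha$ is needed (Theorems \ref{thm:global} and \ref{thm:particle}).
\item Under the same assumptions, \eqref{scheme} approximates the mean-field process with mean-square error $C(N^{-1}+\Delta t)$, where $C$ depends on $\alpha$, the data and the time horizon (Theorem \ref{thm:MF}). If moreover $2\lambda>d\sigma^2$ and $\cE$ has a unique minimizer, lying in $\operatorname{supp}\rho_0$, this gives global convergence of the algorithm (Theorem \ref{thm:conv}).
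\item On $\bbs^2$, let $\cE$ and $\rho_0$ be invariant under a quarter turn, with $\rho_0$ bounded above and below by positive constants. Then the solution cannot converge to a Dirac mass without first blowing up. If $\cE$ has a unique minimizer and $\alpha$ is large, it does blow up in finite time. For the Ackley function and uniform initial law of \cite[Section 5.1]{HKP}, the blow-up time is $O(\alpha^{-1}\log^2\alpha)$ (Theorem \ref{thm:blowup}). Lifted data blow up on $SO(3)$ (Theorem \ref{thm:SO3}).
\end{itemize}
In particular, among the spheres of dimension $d\ge2$, all smooth data have a global solution with Lipschitz field exactly when $d\ge3$. Curvature bounds cannot decide the matter, since $SO(3)$ is locally isometric to $SU(2)$, which satisfies \textbf{(C)}.

\medskip
\noindent\textbf{Related methods and scope.}
We use the synchronous coupling of \cite{Sz}. Weak--strong estimates for a discontinuous kernel in the drift appear in \cite{CCHS}. Restricting to a good event defined by the independent copies alone follows \cite{GHV}. Absorbing the drift into a proportional noise is a device of \cite{FKR,FS}, and the proof of Theorem \ref{thm:conv} follows the scheme of \cite{FKR,HKP}. Testing against a singular weight at a point of symmetry is a familiar route to blow-up; see \cite{CCF}. McKean--Vlasov equations with feedback through hitting times are known to blow up \cite{HLS}, by a different mechanism. The main new ingredients here are the potential bound (Proposition \ref{prop:potential}) and the estimate coupling the two poles (Proposition \ref{prop:cascade}).

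We do not know whether blow-up survives perturbations that break the symmetry, or whether the solution continues uniquely afterwards. Blow-up is a statement about the mean-field equation and does not say that \eqref{scheme} fails to optimize. Spaces such as $\mathbb{CP}^n$ with $n\ge2$ are covered by neither result.

Section \ref{sec:2} collects the geometric tools. Section \ref{sec:3} proves well-posedness, Section \ref{sec:4} the mean-field limit and convergence, and Section \ref{sec:5} blow-up. Four lemmas are proved in Appendix \ref{sec:A}.

\section{Preliminaries}\label{sec:2}

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $M,\lambda,\sigma$. We write $\omega:=\min w$, so that $\omega\rho\le\mu[\rho]\le\omega^{-1}\rho$, and $\mu_t:=\mu[\rho_t]$. We fix an isometric embedding $\iota:M\to\bbr^n$ in order to subtract points and vectors. The dynamics does not depend on it, and the chordal distance is comparable to $\dist$.

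\subsection{The logarithmic map near the cut locus}
Put $K(x,y):=\log_xy$ and $\Psi:=\frac12\dist^2$. The set $\cC:=\{(x,y):y\in\Cut(x)\}$ is closed and symmetric. Off $\cC$, the function $\Psi$ is smooth and $K=-\nabla_x\Psi$. Let $\delta(x,y)$ be the distance from $(x,y)$ to $\cC$ in $M\times M$, and set
\[
\psi:=1+\frac1\delta\in[1,\infty],\qquad \Theta(\rho):=\sup_{x\in M}\int_M\psi(x,y)\dd\rho(y).
\]
The functional $\Theta$ is lower semicontinuous under weak convergence.

\begin{lemma}\label{lem:kernel}
For all $x,y\in M$ and $(\bar x,\bar y)\notin\cC$,
\[
|K(x,y)-K(\bar x,\bar y)|\le C\psi(\bar x,\bar y)\big(\dist(x,\bar x)+\dist(y,\bar y)\big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{A:kernel}.
\end{proof}

If $\Theta(\rho)<\infty$, then $\rho$ charges no cut locus, and $u=u(\rho;\cdot)$ satisfies
\begin{equation}\label{Lip}
|u|\le D,\qquad \Lip(u)\le C\omega^{-1}\Theta(\rho).
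\end{equation}
There is also a one-sided bound that does not involve the size of $\Theta$. By Hessian comparison in the support sense \cite{Pe}, there is $\Lambda=\Lambda(M)$ such that $s\mapsto\Psi(\gamma(s),y)-\Lambda s^2/2$ is concave for every $y$ and every unit speed geodesic $\gamma$. Comparing its derivatives at $0$ and $r$ and integrating in $y$ gives
\begin{equation}\label{onesided}
\langle u(\gamma(r)),\dot\gamma(r)\rangle-\langle u(\gamma(0)),\dot\gamma(0)\rangle\ge-\Lambda r.
\end{equation}

\subsection{Newtonian kernels}
Let $d\ge3$ and $m:=(d-2)/2$. Choose a smooth nondecreasing function $\chi$ with $\chi(s)=s$ near $0$ and $\chi$ constant for $s\ge\operatorname{inj}(M)^2/4$. Then $\varrho:=\chi(\dist^2)$ is smooth on $M\times M$ and comparable to $\dist^2$. Moreover,
\[
\Delta_y\varrho=2d+O(\varrho),\qquad|\nabla_y\varrho|^2=4\varrho+O(\varrho^2).
\]
For $\epsilon\ge0$, let $k_\epsilon(y,z):=(\varrho(y,z)+\epsilon)^{-m}$. Since $4(m+1)=2d$, wherever $k_\epsilon$ is finite we have
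\begin{equation}\label{super}
\Delta_yk_\epsilon\le m\big(4(m+1)-2d\big)(\varrho+\epsilon)^{-m-1}+Ck_\epsilon=Ck_\epsilon ,
\end{equation}
with $C$ independent of $\epsilon$. Assumption \textbf{(C)} allows us to dominate $\psi$ by a superposition of these kernels.

\begin{lemma}\label{lem:V}
Assume \textbf{(C)}. There is a function $V\ge c\psi$ on $M\times M$, smooth off $\cC$, such that $\Delta_xV\le CV$ and $\Delta_yV\le CV$ off $\cC$, and $\int V(x,y)\dd\rho(y)\le C\cU(\rho)$ for all $x$ and $\rho$. In particular, $\Theta\le C\cU$.
\end{lemma}
\begin{proof}
See Appendix \ref{A:V}.
\end{proof}

\begin{lemma}\label{lem:examples}
Assumption \textbf{(C)} holds on every simply connected compact symmetric space whose restricted roots all have multiplicity at least two. This includes $\bbs^d$ for $d\ge3$, simply connected compact Lie groups with bi-invariant metrics, quaternionic Grassmannians, and products of these.
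\end{lemma}
\begin{proof}
See Appendix \ref{A:examples}.
\end{proof}

\subsection{The linear equation and weak solutions}
Let $P(x)$ be the orthogonal projection of $\bbr^n$ onto $T_xM$, and put
\[
b(x,v):=\lambda v+\tfrac{\sigma^2}{2}|v|^2\Delta\iota(x),\qquad\Sigma(x,v):=\sigma|v|P(x).
\]
Let $W$ be a Brownian motion in $\bbr^n$. For a Borel tangent field $v_t(x)$ bounded by $D$, the It\^o equation
\begin{equation}\label{SDE}
\mathrm dX=b(X,v_t(X))\dd t+\Sigma(X,v_t(X))\dd W
\end{equation}
has generator $\cL_v:=\lambda\langle v,\nabla\rangle+\frac{\sigma^2}2|v|^2\Delta$. We read \eqref{particle} in this way, and take $\sqrt{\Delta t}\,V_i^k=P(x_i^k)\Delta W_i^k$ in \eqref{scheme}, where $\Delta W_i^k$ is the $k$-th increment of $W_i$. The \emph{McKean--Vlasov equation} is \eqref{SDE} with $v_t=u(\Law X_t;\cdot)$.

If $\sup_t\Lip(v_t)<\infty$, then \eqref{SDE} has a unique strong solution in $M$. Indeed, extend the coefficients through the nearest-point projection. The squared distance $q$ to $M$ then has drift at most $Cq$, so it stays zero. Since $b$ and $\Sigma$ are Lipschitz for $|v|\le D$, any two solutions $X,\bar X$ with Borel fields $v,\bar v$, the same initial point and the same $W$ satisfy, for $t\le T$,
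\begin{equation}\label{coupling}
\bE\sup_{s\le t}\dist(X_s,\bar X_s)^2\le C_T\int_0^t\bE\big[\dist(X_s,\bar X_s)^2+|v_s(X_s)-\bar v_s(\bar X_s)|^2\big]\dd s.
\end{equation}

\begin{lemma}\label{lem:Lp}
If $\sup_t\Lip(v_t)<\infty$ and $1<p<\infty$, the law $\rho_t$ of the solution of \eqref{SDE} satisfies
\[
\|\rho_t\|_{L^p}\le\|\rho_0\|_{L^p}\exp\Big(C_p\int_0^t\big(1+\Lip(v_s)^2\big)\dd s\Big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{A:Lp}.
\end{proof}

\begin{definition}
A weakly continuous curve of probability measures $(\rho_t)_{t\le T}$ is a \emph{weak solution} of \eqref{PDE} if
\[
\int\phi\dd\rho_t=\int\phi\dd\rho_0+\int_0^t\!\!\int\cL_{u_s}\phi\dd\rho_s\dd s\qquad\text{for all }\phi\in C^2(M),\ t\le T.
\]
It is \emph{regular} if $\sup_{t\le T}\Theta(\rho_t)<\infty$.
\end{definition}

We shall use the superposition principle \cite[Theorem 2.5]{Tr}; see also \cite{Fi}. It states that a weakly continuous probability solution of a linear Fokker--Planck equation on $\bbr^n$ with bounded Borel coefficients is the family of marginals of a solution of the associated martingale problem. Thus every weak solution of \eqref{PDE} is the law of a solution of \eqref{SDE} with $v=u$, on some filtered probability space.

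\section{Well-posedness}\label{sec:3}

\subsection{Weak--strong stability}
The next estimate needs information on only one of the two configurations being compared. For $L\in[1,\infty]$, write $\psi_L:=\min(\psi,L)$.

\begin{lemma}\label{lem:stab}
Let $(X,\bar X)$ and $(Y,\bar Y)$ be pairs of random points in $M$. Suppose that $\bE\psi_L(x,\bar Y)\le A$ for $\Law\bar X$-a.e.\ $x$, and $\bE\psi_L(\bar X,y)\le A$ for $\Law\bar Y$-a.e.\ $y$. Then
\[
\bE\big|u(\Law Y;X)-u(\Law\bar Y;\bar X)\big|^2\le C_{\alpha,\cE}A^2\big(\bE\dist(X,\bar X)^2+\bE\dist(Y,\bar Y)^2+L^{-2}\big).
\]
\end{lemma}

\begin{proof}
Take the two pairs independent, and let $\bE'$ average over the second. Put $e=\dist(X,\bar X)$ and $e'=\dist(Y,\bar Y)$. Use Lemma \ref{lem:kernel} where $\psi\le L$, and $|K|\le D$ elsewhere. Almost surely,
\[
|K(X,Y)-K(\bar X,\bar Y)|\le C\psi_L(\bar X,\bar Y)(e+e'+L^{-1}).
\]
The weight $w$ is Lipschitz and bounded below, and $\psi_L\ge1$. Hence the difference of the fields is at most $C_{\alpha,\cE}\bE'[\psi_L(\bar X,\bar Y)(e+e'+L^{-1})]$. By the Cauchy--Schwarz inequality, its square is at most
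\[
C_{\alpha,\cE}A\,\bE'\big[\psi_L(\bar X,\bar Y)(e^2+e'^2+L^{-2})\big].
\]
Take expectations and use both hypotheses.
\end{proof}

For a weakly continuous curve $\rho$ with bounded $\Theta$, let $\mathcal T\rho$ be the law of the solution of \eqref{SDE} with $v_t=u(\rho_t;\cdot)$ and $X_0\sim\rho_0$. It is well defined by \eqref{Lip}.

\begin{proposition}\label{prop:ws}
\textup{(i)} A regular solution on $[0,T]$ is the only weak solution with its initial datum. It is the law of the pathwise unique strong solution of the McKean--Vlasov equation.

\textup{(ii)} Let $\rho^0_t:=\rho_0$ and $\rho^{j+1}:=\mathcal T\rho^j$. If $\Theta(\rho^j_t)\le A$ for all $j$ and $t\le T$, then $\rho^j_t$ converges weakly, for each $t$, to a regular solution.
\end{proposition}

\begin{proof}
(i) Let $\bar\rho$ be regular. Its field is Lipschitz, so by superposition $\bar\rho$ is the law of the unique strong solution of \eqref{SDE} with that field. Let $\rho$ be any weak solution with the same datum, represented by $(X,W)$. Construct the strong solution $\bar X$ from $X_0$ and $W$, and put $q(t):=\bE\dist(X_t,\bar X_t)^2$. Then \eqref{coupling} and Lemma \ref{lem:stab} with $L=\infty$ give $q(t)\le C'\int_0^tq$ for some $C'<\infty$. Hence $X=\bar X$.

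(ii) Realize the iterates as processes $X^j$ with a common initial point and Brownian motion. Put $q_j(t):=\bE\sup_{s\le t}\dist(X_s^{j+1},X_s^j)^2$. The same estimates give $q_j(t)\le C'\int_0^t(q_j+q_{j-1})$. By Gr\"onwall's inequality and induction, $q_j(T)\le D^2(C''T)^j/j!$. Thus $X^j$ converges uniformly in mean square. The law of the limit has $\Theta\le A$ by lower semicontinuity. Lemma \ref{lem:stab} then lets us pass to the limit in the coefficients.
\end{proof}

\subsection{Propagation of the Newtonian potential}
The essential point of the next estimate is that its constant does not involve $\Lip(v)$.

\begin{proposition}\label{prop:potential}
Let $d\ge3$. Suppose that $|v_t|\le D$, that $\sup_t\Lip(v_t)<\infty$, and that each $v_t$ satisfies \eqref{onesided}. Then the law of the solution of \eqref{SDE} satisfies
\begin{equation}\label{Ubound}
\cU(\rho_t)\le Ce^{Ct}\,\cU(\rho_0),\qquad C=C(M,\lambda,\sigma)\ge1.
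\end{equation}
\end{proposition}

\begin{proof}
We let the pole of the kernel move with the drift. Fix $t$ and $z$, and solve $\dot z_s=\lambda v_s(z_s)$ backward from $z_t=z$. If $r=\dist(y,z_s)<\operatorname{inj}(M)$, the first variation formula and \eqref{onesided} give
\[
\langle v_s(y),\nabla_y\varrho(y,z_s)\rangle+\langle v_s(z_s),\nabla_z\varrho(y,z_s)\rangle\ge-2\Lambda\chi'(r^2)r^2\ge-C\varrho(y,z_s).
\]
For larger $r$ the left side vanishes. Let $\epsilon>0$. Since $k_\epsilon$ is a decreasing power of $\varrho+\epsilon$, the first-order terms in It\^o's formula for $k_\epsilon(X_s,z_s)$ sum to at most $Ck_\epsilon$. The second-order term is at most $Ck_\epsilon$ by \eqref{super}. Therefore
\[
\int k_\epsilon(y,z)\dd\rho_t(y)\le e^{Ct}\int k_\epsilon(y,z_0)\dd\rho_0(y)\le Ce^{Ct}\,\cU(\rho_0).
\]
Let $\epsilon\downarrow0$ and take the supremum over $z$.
\end{proof}

\begin{theorem}\label{thm:global}
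Assume \textbf{(C)} and $\cU(\rho_0)<\infty$. For all $\lambda,\sigma>0$ and $\alpha\ge0$, equation \eqref{PDE} has exactly one weak solution on $[0,\infty)$. It is regular on bounded intervals and is the law of the pathwise unique strong McKean--Vlasov process. It satisfies \eqref{Ubound} and
\[
\Lip(u_t)\le C\omega^{-1}e^{Ct}\,\cU(\rho_0).
\]
If $\rho_0\in L^p$ with $1<p<\infty$, then $\|\rho_t\|_{L^p}$ is bounded on bounded intervals.
\end{theorem}

\begin{proof}
The constant curve $\rho^0$ satisfies \eqref{Ubound}. Suppose that $\rho^j$ does. By Lemma \ref{lem:V}, $\Theta(\rho_t^j)\le Ce^{Ct}\cU(\rho_0)$, so the field of $\rho^j$ satisfies \eqref{Lip} and \eqref{onesided}. Proposition \ref{prop:potential} shows that $\rho^{j+1}$ satisfies \eqref{Ubound} with the same constant. Thus Proposition \ref{prop:ws} applies for every $T$. The bounds follow from Proposition \ref{prop:potential}, \eqref{Lip} and Lemma \ref{lem:Lp}.
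\end{proof}

\begin{theorem}\label{thm:particle}
Under the assumptions of Theorem \ref{thm:global}, let the $x_i(0)$ be independent with law $\rho_0$. Then \eqref{particle} has a pathwise unique global strong solution. Almost surely, no particle ever meets the cut locus of another.
\end{theorem}

\begin{proof}
Let $S:=\sum_{i\ne j}V(x_i,x_j)$. By Lemma \ref{lem:V}, $\bE S(0)<\infty$. The coefficients are locally Lipschitz on the open set $\{S<\infty\}$, and the sets $\{S\le k\}$ are compact. So there is a unique solution up to the first time $\tau_k$ at which $S\ge k$.

The drift of each particle is its diffusion coefficient times a tangent vector of length at most $\lambda/\sigma$. Girsanov's theorem gives a measure $\mathbb Q$ under which the drifts $\lambda u$ vanish up to $\tau_k\wedge T$, with $\bE_{\mathbb Q}(\mathrm d\mathbb P/\mathrm d\mathbb Q)^2\le e^{N\lambda^2T/\sigma^2}$. Under $\mathbb Q$, the stopped process $e^{-Ct}S$ is a supermartingale by Lemma \ref{lem:V}. Hence
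\[
\mathbb P(\tau_k\le T)^2\le e^{N\lambda^2T/\sigma^2}\,\mathbb Q(\tau_k\le T)\le e^{(N\lambda^2/\sigma^2+C)T}\,\frac{\bE S(0)}k\longrightarrow0.\qedhere
\]
\end{proof}

\section{Mean-Field Limit and Global Convergence}\label{sec:4}

In this section, the initial positions are independent with law $\rho_0$. We write $\bar x_i$ for the McKean--Vlasov process with the same initial point and Brownian motion as the $i$-th particle.

\subsection{Quantitative mean-field limit}

\begin{theorem}\label{thm:MF}
Let $\rho$ be a regular solution on $[0,T]$, for instance the solution of Theorem \ref{thm:global}. Put $A:=\sup_{t\le T}\Theta(\rho_t)$. For all $N$ and $\Delta t\le1$, the scheme \eqref{scheme} satisfies
\[
\max_{k\Delta t\le T}\frac1N\sum_{i=1}^N\bE\,\dist\big(x_i^k,\bar x_i(k\Delta t)\big)^2\le C_*\Big(\frac1N+\Delta t\Big),
\]
where $C_*=C_*(M,\lambda,\sigma,\alpha,\cE,A,T)$. Every solution of \eqref{particle} satisfies the same estimate, with $\Delta t=0$, at all times $t\le T$.
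\end{theorem}

\begin{proof}
In this proof, $C$ has the same dependence as $C_*$. Let $\hat x_i(t)$ be $x_i^{\lfloor t/\Delta t\rfloor}$ or $x_i(t)$, and let $\hat u_i(t)$ be its consensus vector. Put $q(t):=\frac1N\sum_i\bE\dist(\hat x_i(t),\bar x_i(t))^2$.

\smallskip\noindent\textbf{Step 1: Consistency.}
Let $\mathrm{II}$ be the second fundamental form of $\iota$, whose trace is $\Delta\iota$. Uniformly over all tangent vectors, $\exp_xv=x+v+\frac12\mathrm{II}(v,v)+O(|v|^3)$. Hence
\[
x_i^{k+1}-x_i^k=b(x_i^k,u_i^k)\Delta t+\Sigma(x_i^k,u_i^k)\Delta W_i^k+m_i^k+r_i^k,
\]
where the $m_i^k$ are martingale differences with $\bE|m_i^k|^2\le C\Delta t^2$, and $\bE|r_i^k|^2\le C\Delta t^3$. Summing, and including the last incomplete step in the remainder, we obtain
\begin{equation}\label{consistency}
\hat x_i(t)=x_i(0)+\int_0^tb(\hat x_i,\hat u_i)\dd s+\int_0^t\Sigma(\hat x_i,\hat u_i)\dd W_i+R_i(t),\qquad\bE|R_i(t)|^2\le C\Delta t.
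\end{equation}
For \eqref{particle}, this holds with $R_i=0$.

\smallskip\noindent\textbf{Step 2: The independent copies.}
Fix $t$, and let $\bar\rho^N$ be the empirical measure of the $\bar x_j$. Given $\bar x_i$, the vectors $w(\bar x_j)(K(\bar x_i,\bar x_j)-u_t(\bar x_i))$ with $j\ne i$ are independent, bounded and centered. Since $w\ge\omega$, it follows that
\begin{equation}\label{LLN}
\bE|u(\bar\rho^N;\bar x_i)-u_t(\bar x_i)|^2\le C/N.
\end{equation}
Choose $L=\sqrt N$. The inequality $e^s\le1+2s$ on $[0,1]$ gives
\[
\bE\exp\Big(\frac1L\sum_{j\ne i}\psi_L(\bar x_i,\bar x_j)\Big)\le e^{2A\sqrt N}.
\]
Recall that $A\ge1$. By Markov's inequality and a union bound, outside an event of probability at most $Ne^{-\sqrt N}\le C/N$ we have
\[
\max_i\frac1N\sum_{j=1}^N\psi_L(\bar x_i,\bar x_j)\le4A.
\]

\smallskip\noindent\textbf{Step 3: Stability.}
Where this bound holds, apply Lemma \ref{lem:stab} with both pairs equal to $(\hat x_i,\bar x_i)$ for a uniformly random index $i$. Elsewhere, use $|u|\le D$. Together with \eqref{LLN}, this gives
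\[
\frac1N\sum_i\bE|\hat u_i-u_t(\bar x_i)|^2\le C\big(q(t)+N^{-1}\big).
\]
Subtracting the equation of $\bar x_i$ from \eqref{consistency} now yields $q(t)\le C(N^{-1}+\Delta t)+C\int_0^tq$. Gr\"onwall's inequality finishes the proof.
\end{proof}

\subsection{Convergence of the algorithm toward a minimizer}
Because \eqref{Ubound} is uniform in $\alpha$, it also controls the drift error near $\Cut(x^*)$, where $x^*$ is the minimizer.

\begin{theorem}\label{thm:conv}
Assume \textbf{(C)}, $\cU(\rho_0)<\infty$ and $2\lambda>d\sigma^2$. Suppose that $\cE$ has a unique minimizer $x^*$, and that $x^*\in\operatorname{supp}\rho_0$. For all $T,\varepsilon>0$ there is $\alpha_0$ such that, for $\alpha\ge\alpha_0$, $N\ge1$, $\Delta t\le1$ and $k\Delta t\le T$,
\[
\frac1N\sum_{i=1}^N\bE\,\dist(x_i^k,x^*)^2\le2D^2e^{-(2\lambda-d\sigma^2)k\Delta t}+\varepsilon+2C_*\Big(\frac1N+\Delta t\Big).
\]
\end{theorem}

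\begin{proof}
\textbf{Step 1: Dissipation.}
Let $\cV(t):=\int\Psi(x,x^*)\dd\rho_t$. A compact symmetric space has nonnegative curvature, so $\Delta\Psi(\cdot,x^*)\le d$ in the sense of distributions. Smoothing by the heat flow preserves this bound. The smoothed gradients converge boundedly to $-K(\cdot,x^*)$ off the $\rho_t$-null set $\Cut(x^*)$. Thus, in the sense of distributions in $t$,
\[
\cV'\le\int\Big(-\lambda\langle u_t,K(\cdot,x^*)\rangle+\frac{d\sigma^2}2|u_t|^2\Big)\dd\rho_t\le-(2\lambda-d\sigma^2)\cV+C\int|u_t-K(\cdot,x^*)|\dd\rho_t.
\]
By Lemma \ref{lem:kernel}, the last integral is at most $C\Theta(\rho_t)\int\dist(y,x^*)\dd\mu_t$. On $[0,T]$, $\Theta(\rho_t)$ is bounded independently of $\alpha$. In view of Theorem \ref{thm:MF}, it remains to show that $\sup_{t\le T}\int\dist(y,x^*)\dd\mu_t\to0$ as $\alpha\to\infty$.

\smallskip\noindent\textbf{Step 2: Laplace principle.}
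For small $r$, let $\eta:=(1-\dist(\cdot,x^*)^2/r^2)_+$. Where $\eta>0$, we have $|\nabla\eta|^2=4(1-\eta)/r^2$ and $\Delta\eta\ge-2d/r^2$. Also,
\[
\lambda|u||\nabla\eta^4|\le2\sigma^2|u|^2\eta^2|\nabla\eta|^2+2\lambda^2\sigma^{-2}\eta^4.
\]
Therefore
\[
\cL_u\eta^4\ge4\sigma^2r^{-2}|u|^2\eta^2\big(4(1-\eta)-d\,\eta\big)-C\eta^4\ge-Cr^{-2}\eta^4,
\]
because the bracket is negative only where $\eta>4/(4+d)$. So $\rho_t(B_r(x^*))\ge m_r$ on $[0,T]$, with $m_r>0$ independent of $\alpha$. For any small $s>0$,
\[
\mu_t\big(B_s(x^*)^c\big)\le m_r^{-1}\exp\Big(-\alpha\Big(\min_{B_s(x^*)^c}\cE-r\Lip(\cE)\Big)\Big).
\]
If $r$ is small enough in terms of $s$, this tends to zero as $\alpha\to\infty$.
\end{proof}

\section{Finite-Time Blow-Up}\label{sec:5}

We now work on the unit sphere $\bbs^2\subset\bbr^3$. Let $R$ be the rotation by $\pi/2$ about $e_3$.

\smallskip
\noindent\textbf{(S)} \textit{$\cE$ and $\rho_0$ are invariant under $R$, and $\rho_0$ has a density bounded above and below by positive constants.}

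\smallskip
To treat $SO(3)$ at the same time, we allow the logarithmic map to be replaced by
\begin{equation}\label{fkernel}
K(x,y):=-\nabla_xf(|x+y|),\qquad f\in C^\infty([0,2]),\quad f'<0\ \text{on }[0,2],
\end{equation}
with $K(x,-x):=0$. The choice $f(s)=2\arccos^2(s/2)$ gives $K(x,y)=\log_xy$. In this section, constants may depend on $\lambda,\sigma,f,\cE,\rho_0$, but not on $\alpha$ or on time. The argument has three steps.

\smallskip
\noindent$\bullet$ Step A: The noise near one pole is determined by the mass near the other (Lemma \ref{lem:field}).

\smallskip
\noindent$\bullet$ Step B: If a singular moment at either pole becomes large, the two poles drive each other to blow-up (Proposition \ref{prop:cascade}).

\smallskip
\noindent$\bullet$ Step C: Concentration of the Gibbs measure at a minimizer makes such a moment large (Theorem \ref{thm:blowup}).

\subsection{The maximal solution}
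The kernel \eqref{fkernel} is bounded, and its derivative is $O(1/|x+y|)=O(\psi)$. So it satisfies Lemma \ref{lem:kernel}. Consequently \eqref{Lip}, Lemma \ref{lem:stab} and Proposition \ref{prop:ws} apply to it, with $\sup|K|$ in place of $D$.

For $p>2$, H\"older's inequality gives $\Theta(\rho)\le C_p\|\rho\|_{L^p}$. By \eqref{Lip} and Lemma \ref{lem:Lp}, the map $\mathcal T$ preserves the bound $\|\rho_t\|_{L^p}\le2\|\rho_0\|_{L^p}$ for a time that depends on $\rho_0$ only through $\|\rho_0\|_{L^p}$. Hence there is a maximal $T_*\in(0,\infty]$ such that a regular solution exists on $[0,T]$ for every $T<T_*$. On each such interval it is the only weak solution, its field is uniformly Lipschitz, and it inherits the symmetries of the data. By restarting the local construction, and by Lemma \ref{lem:Lp}, $T_*<\infty$ implies
\begin{equation}\label{blowup}
\lim_{t\uparrow T_*}\|\rho_t\|_{L^p}=\infty\quad\text{for all }p>2,\qquad\int_0^{T_*}\Lip(u_t)^2\dd t=\infty.
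\end{equation}

\subsection{The consensus field near the poles}
Let $r=\dist(x,e_3)$, and introduce the Mercator coordinate $\xi:=\log\cot(r/2)$. The poles $\pm e_3$ correspond to $\xi=\pm\infty$. Away from them, $\Delta\xi=0$ and $|\nabla\xi|=1/\sin r$. For $r\le\pi/2$, we have $1/r\le e^\xi\le2/r$. For $t<T_*$ and $\zeta\ge0$, set
\[
\varkappa:=\frac{|u_t|}{\sin r},\qquad H_\pm(\zeta):=\int e^{\min(\zeta,\pm\xi)}\dd\mu_t.
\]
Thus $\sigma\varkappa$ is the volatility of $\xi$ along the McKean--Vlasov process.

\begin{lemma}\label{lem:field}
Assume \textbf{(S)}. If $\pm\xi(x)=\zeta\in[0,\infty)$, then
\[
cH_\mp(\zeta)-C\le\varkappa(x)\le C\big(1+H_\mp(\zeta)\big).
\]
\end{lemma}

\begin{proof}
We treat the upper sign, so $r\le\pi/2$. Write $f(s)=f'(0)s+\tilde f(s)$. Then $v\mapsto\tilde f(|v|)$ is $C^2$. Since $\mu_t$ is $R$-invariant and has no atoms,
\[
u_t=|f'(0)|\int\nabla G_{-y}\dd\mu_t(y)+\tilde u,\qquad G_z(x):=\frac14\sum_{j=0}^3|x-R^jz|,
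\]
where $\Lip(\tilde u)\le C$. An $R$-invariant tangent field vanishes at $e_3$, so $|\tilde u|\le Cr$.

Let $r':=\dist(z,e_3)>0$. The gradient of $G_z$ is bounded by one and vanishes at $e_3$. Its Hessian is $O(1/r')$ on $B_{r'/2}(e_3)$. Hence $|\nabla G_z(x)|\le Cr/(r+r')$.

For the lower bound, let $\gamma$ be the unit speed meridian from $e_3$ to $x$, and let $e$ be a unit normal to its plane. With $n:=(\gamma-z)/|\gamma-z|$, we have
\[
\frac{\mathrm d^2}{\mathrm ds^2}|\gamma(s)-z|=\frac{1-\langle\dot\gamma,n\rangle^2}{|\gamma-z|}+\langle\ddot\gamma,n\rangle\ge\frac{\langle e,n\rangle^2}{|\gamma-z|}-1\ge\frac{\langle z,e\rangle^2}{(s+r')^3}-1.
\]
If $\gamma$ passes through $z$, the resulting kink is convex, so the lower bound persists in the sense of distributions. We have $\frac14\sum_j\langle R^jz,e\rangle^2=\frac12\sin^2r'$. Therefore, for $x\notin\{R^jz\}_j$,
\[
\partial_rG_z(x)\ge\int_0^r\frac{\sin^2r'}{2(s+r')^3}\dd s-r\ge\frac{\sin^2r'}{4r'^2}\,\frac r{r+r'}-r\ge\frac{r}{\pi^2(r+r')}-2r.
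\]
The last step treats $r'\le\pi/2$ and $r'>\pi/2$ separately. Finally, for $z=-y$ we have $\cot(r'/2)=e^{-\xi(y)}$. So $1/(r+r')$ is comparable to $1+e^{\min(\zeta,-\xi(y))}$, and integrating in $y$ gives both bounds.
\end{proof}

For $T<T_*$, the field is uniformly Lipschitz on $[0,T]$ and vanishes at both poles. Thus $\varkappa$ is bounded, and $\xi(X_t)$ is an It\^o process with bounded coefficients. In particular, $X$ never reaches a pole. Since $\rho_0$ is bounded, $\bE\sup_{t\le T}e^{3|\xi(X_t)|/2}<\infty$. By localization and dominated convergence,
\begin{equation}\label{Ito}
\ddt\int\phi(\xi)\dd\rho_t=\int\Big(\lambda\phi'(\xi)\langle u_t,\nabla\xi\rangle+\frac{\sigma^2}2\varkappa^2\phi''(\xi)\Big)\dd\rho_t
\end{equation}
whenever $\phi\in C^2(\bbr)$ and $\phi,\phi',\phi''=O(e^{3|\xi|/2})$. Note that $|\langle u_t,\nabla\xi\rangle|\le\varkappa$.

We use the $C^2$ function $g(s):=(e^{s/3}-1)_+^3$. Direct differentiation shows that
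\[
g\le g'',\qquad g'^2\le2gg'',\qquad 0\le g,g',g''\le e^s\le8(1+g).
\]
Define the singular moments
\[
J_\pm^\zeta(t):=\int g(\pm\xi-\zeta)\dd\rho_t,\qquad\zeta\ge0.
\]
By \textbf{(S)}, $J^\zeta_\pm(0)\ge ce^{-2\zeta}$. The drift is absorbed through $\lambda\varkappa g'\le\frac{\sigma^2}4\varkappa^2g''+2\lambda^2\sigma^{-2}g$. So \eqref{Ito} and Lemma \ref{lem:field} give, for a constant $\beta>0$,
\begin{equation}\label{growth}
\ddt J_\pm^\zeta\ge c\int H_\mp(\pm\xi)^2\,g(\pm\xi-\zeta)\dd\rho_t-\beta J_\pm^\zeta\ge\big(cH_\mp(\zeta)^2-\beta\big)J_\pm^\zeta.
\end{equation}
In particular, each $e^{\beta t}J_\pm^\zeta$ is nondecreasing. We write $I_\pm(t):=e^{\beta t}J^0_\pm(t)$.

\subsection{Feedback between the poles}
The two poles may carry very different masses at very different scales, so \eqref{growth} does not close directly. We first derive a growth estimate in terms of the smaller moment. We then show that the smaller moment quickly catches up with the larger.

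\begin{proposition}\label{prop:cascade}
Assume \textbf{(S)}. If $T<T_*$ and $0<\tau\le\min(1,T)$, then
\[
I_\pm(T-\tau)\le Ce^{C(\alpha+T)}\tau^{-3/2}.
\]
\end{proposition}

\begin{proof}
Let $\underline I:=\min(I_+,I_-)$ and $\overline I:=\max(I_+,I_-)$. Recall that $\omega^{-1}\le e^{C\alpha}$. We fix $\Gamma=Ce^{C(\alpha+T)}\ge1$, with $C$ large enough for Steps 1 and 2.

\smallskip\noindent\textbf{Step 1: Growth of the product.}
At a fixed time, let $\zeta_\pm\ge0$ be a median of $\pm\xi$ under the finite measure $g(\pm\xi)\rho_t$. Suppose that $\zeta_+\ge\zeta_-$; the other case is symmetric. For $\zeta\ge\zeta_+$,
\[
H_-(\zeta)\ge\omega\int_{\{-\xi\le\zeta_-\}}g(-\xi)\dd\rho_t\ge\frac\omega2J_-^0.
\]
The set $\{\xi\ge\zeta_+\}$ carries at least half of $J_+^0$. So \eqref{growth} gives $I_+'\ge c\omega^2(J^0_-)^2I_+$. Since $I_-'\ge0$, in either case
\begin{equation}\label{product}
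\ddt\log(I_+I_-)\ge\Gamma^{-1}\underline I^2\qquad\text{a.e.\ on }[0,T].
\end{equation}

\smallskip\noindent\textbf{Step 2: Comparison of the two poles.}
We claim that
\begin{equation}\label{Harnack}
\overline I(s)\le\Gamma(t-s)^{-1/2}\big(1+\underline I(t)\big)\qquad\text{for }0\le s<t\le T,\quad t-s\le1.
\end{equation}
By monotonicity and symmetry, it suffices to prove this with $I_-(s)$ on the left and $I_+(t)$ on the right. We may assume that $I_-(s)\ge2e^{\beta T}$.

By Lemma \ref{lem:field}, $\varkappa\le C\omega^{-1}(1+I_+(t))$ on the southern hemisphere throughout $[0,t]$. Apply \eqref{Ito} to $\phi=1+g(-3\xi/2)$, whose derivatives are supported in that hemisphere and bounded by $C\phi$. Gr\"onwall's inequality gives
\[
\sup_{t'\le t}\int e^{-3\xi/2}\dd\rho_{t'}\le e^{\zeta/2},\qquad\text{where }\zeta:=C(1+T)\omega^{-2}\big(1+I_+(t)\big)^2.
\]
Now $e^{\min(\zeta,-\xi)}\ge e^{-\xi}-e^{-\zeta/2}e^{-3\xi/2}$. Hence, throughout $[s,t]$,
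\[
H_-(\zeta)\ge\omega(J_-^0-1)\ge\tfrac12\omega e^{-\beta T}I_-(s).
\]
Inserting this in \eqref{growth}, we find
\[
I_+(t)\ge e^{\beta t}J^\zeta_+(t)\ge ce^{-2\zeta}\exp\big(c\omega^2e^{-2\beta T}I_-(s)^2(t-s)\big).
\]
Taking logarithms and using the definition of $\zeta$ proves \eqref{Harnack}.

\smallskip\noindent\textbf{Step 3: Doubling.}
Suppose that $\underline I(s)\ge B\ge36\Gamma^4$ and $s+2/B\le T$. By \eqref{product},
\[
\overline I(s+1/B)\ge Be^{B/(2\Gamma)}\ge\frac{B^2}{2\Gamma}.
\]
By \eqref{Harnack}, $1+\underline I(s+2/B)\ge B^{3/2}/(2\Gamma^2)\ge3B$. Thus $\underline I(s+2/B)\ge2B$. If $s+4/B\le T$, iteration would give $\underline I(T)=\infty$, which is impossible for $T<T_*$. Therefore $\underline I(T-\tau/2)\le36\Gamma^4+8/\tau$. A last application of \eqref{Harnack} finishes the proof.
\end{proof}

\subsection{Proof of blow-up on the sphere}
For $\alpha>1$, define the concentration scale
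\[
\epsilon_\alpha:=\max\big\{\dist(x,\arg\min\cE):\ \cE(x)\le3\alpha^{-1}\log\alpha\big\}.
\]
By compactness, $\epsilon_\alpha\to0$ as $\alpha\to\infty$.

\begin{theorem}\label{thm:blowup}
Assume \textbf{(S)}, and let $\lambda,\sigma>0$. Consider \eqref{PDE} on $\bbs^2$, with the logarithmic map or any kernel \eqref{fkernel}.
\begin{enumerate}
\item[(i)] For every $\alpha\ge0$, if $T_*=\infty$, then $\rho_t$ does not converge weakly to a Dirac mass as $t\to\infty$.
\item[(ii)] Suppose that either
\begin{enumerate}
\item[(a)] $\cE$ has a unique minimizer, or
\item[(b)] $\cE$ and $\rho_0$ are invariant under $x\mapsto-x$, and $\arg\min\cE=\{\pm e_3\}$.
\end{enumerate}
Then, for all sufficiently large $\alpha$, the solution blows up in the sense of \eqref{blowup} at a time
\[
T_*\le C\alpha\,\epsilon_\alpha^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T<T_*$, $0<\tau\le1$ and $0\le t_0\le T-\tau$. Suppose that $(\log J_-^\zeta)'\ge h\ge0$ on $[t_0,T]$. Then $I_-(T-\tau)\ge ce^{-2\zeta}e^{h(T-\tau-t_0)}$. By Proposition \ref{prop:cascade}, there is a constant $C_0$ with
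\begin{equation}\label{criterion}
h\,(T-\tau-t_0)\le C_0\big(1+\alpha+T+\zeta+\log(1/\tau)\big).
\end{equation}

(i) By symmetry, a limiting Dirac mass sits at a pole, say $e_3$. Then $H_+(\zeta)\to e^\zeta$ for each $\zeta$. For a large fixed $\zeta$, \eqref{growth} gives $(\log J^\zeta_-)'\ge2C_0$ at all large times. This contradicts \eqref{criterion} with $\tau=1$ and $T\to\infty$.

(ii) Let $\alpha$ be large. Then $\epsilon_\alpha\ge1/\alpha$, since $\cE$ is Lipschitz. Put $\zeta:=\log\alpha$. We claim that
\begin{equation}\label{claim}
(\log J_-^\zeta)'\ge c\,\epsilon_\alpha^{-2}\qquad\text{a.e.\ on }[0,\min(T_*,\alpha)).
\end{equation}
Granting this, take $T=C_1\alpha\epsilon_\alpha^2$ with $C_1\ge2$, and $\tau=\min(1,T/2)\ge1/\alpha$. For large $\alpha$ we have $T<\alpha$. If $T<T_*$, then \eqref{criterion} with $t_0=0$ gives $cC_1\alpha/2\le5C_0\alpha$. This is false for a large fixed $C_1$, so $T_*\le T$.

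To prove \eqref{claim}, let $Z_t:=\int w\dd\rho_t$. At distance more than $\epsilon_\alpha$ from the minimizers, $w\le\alpha^{-3}$. Hence, whenever $Z_t\ge2\alpha^{-3}$, at least half of $\mu_t$ lies within $\epsilon_\alpha$ of the minimizers. In case (a) the minimizer is fixed by $R$, and we may take it to be $e_3$. In both cases we get
\begin{equation}\label{ZH}
Z_t\ge2\alpha^{-3}\quad\Longrightarrow\quad H_+(\zeta)\ge\frac1{4\epsilon_\alpha}.
\end{equation}

\smallskip\noindent$\bullet$ Case (a): By \eqref{growth} and \eqref{ZH}, it suffices to keep $Z_t\ge2\alpha^{-3}$ for $t<\min(T_*,\alpha)$. Initially $Z_0\ge c\alpha^{-2}$. Suppose that $Z\ge2\alpha^{-3}$ on $[0,t]$.

Since $f'(2)<0$, there is a small $r_0$ such that $c\le\Hess_xf(|x+y|)\le C$ for $x,y\in B_{r_0}(e_3)$. On $[0,t]$, the Gibbs mass outside this ball is at most $\eta:=\alpha^3e^{-q_0\alpha}$, where $q_0:=\min_{\{r\ge r_0\}}\cE>0$. The field generated by the mass inside the ball vanishes at $e_3$ by symmetry. Thus, on $B_{r_0}(e_3)$,
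\[
\langle u,\nabla r\rangle\le-cr+C\eta,\qquad|u|\le C(r+\eta).
\]
For $\theta\in(0,1)$, let $\Phi:=(r^2+\eta^2)^{\theta/2}$. Since $\Delta r^2\le4$, we have $\Delta\Phi\le\theta(r^2+\eta^2)^{\theta/2-2}(\theta r^2+2\eta^2)$. For a small fixed $\theta$, it follows that
\[
\cL_u\Phi\le\theta(r^2+\eta^2)^{\theta/2-1}\big(-cr^2+Cr\eta+C\theta r^2+C\eta^2\big)\le C\eta^\theta\qquad\text{on }B_{r_0}(e_3).
\]
Let $a:=4^{-1/\theta}$. By optional stopping, a path starting in $B_{a/\alpha}(e_3)$ leaves $B_{1/\alpha}(e_3)$ by time $t\le\alpha$ with probability at most
\[
\alpha^\theta\big((a^2\alpha^{-2}+\eta^2)^{\theta/2}+C\alpha\eta^\theta\big).
\]
As $\eta$ is exponentially small in $\alpha$, this is at most $1/2$ for large $\alpha$. So $\rho_t(B_{1/\alpha}(e_3))\ge c\alpha^{-2}$, and hence $Z_t\ge c\alpha^{-2}>2\alpha^{-3}$. Since $Z$ is continuous, the bound persists on the whole interval.

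\smallskip\noindent$\bullet$ Case (b): Here $J:=J_-^\zeta=J_+^\zeta$ and $H_+=H_-$. Suppose that $Z_t<2\alpha^{-3}$. On $\{\xi\ge\zeta\}$ we have $r\le2/\alpha$, so $\mu_t\ge c\alpha^3\rho_t$ there. Also $e^\xi\ge\alpha g(\xi-\zeta)$. If $\zeta'$ is a median of $\xi$ under $g(\xi-\zeta)\rho_t$, it follows that $H_\pm(\zeta')\ge c\alpha^4J$. The set $\{\xi\ge\zeta'\}$ carries at least half of $J$. Combining this with \eqref{growth} and \eqref{ZH}, we obtain, whatever the value of $Z_t$,
\[
(\log J)'\ge c\min\big(\epsilon_\alpha^{-1},\alpha^4J\big)^2-\beta.
\]
For large $\alpha$, we have $\alpha^4J(0)\ge c\alpha^2>\epsilon_\alpha^{-1}$ and $c\epsilon_\alpha^{-2}>2\beta$. So $J$ increases, and \eqref{claim} follows.
\end{proof}

\begin{remark}
Take $\rho_0$ uniform. The analytic objective $\cE=1-x_3$ falls under \textup{(a)} and gives $T_*=O(\log\alpha)$. The spherical Ackley function of \cite{HKP} is, up to a rotation,
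\[
\cE(x)=20-20\exp\Big(-\tfrac15\sqrt{\tfrac12(x_1^2+x_2^2)}\Big)+e-\exp\Big(\tfrac12(\cos10\pi x_1+\cos10\pi x_2)\Big).
\]
It falls under \textup{(b)} and satisfies $\cE\ge c\sin r$. Hence $T_*=O(\alpha^{-1}\log^2\alpha)$.
\end{remark}

\begin{remark}
The noise causes the blow-up. For $\sigma=0$ and $K=\log$, \eqref{onesided} gives $\operatorname{div}u_t\ge-2\Lambda$. Then $\|\rho_t\|_{L^\infty}\le e^{2\Lambda\lambda t}\|\rho_0\|_{L^\infty}$, and $T_*=\infty$.
\end{remark}

\begin{remark}
Codimension three in \textbf{(C)} cannot be lowered to two in any dimension $d\ge4$. On $\bbs^2\times\bbs^{d-2}$, take an objective that depends only on the first factor. The product of $\rho_t$ with the uniform law has field $(u_t,0)$. It is a regular solution before $T_*$ and blows up at $T_*$.
\end{remark}

\subsection{Blow-up on the special orthogonal group}
Give $SO(3)$ the metric in which distance is the rotation angle, as in \cite{HKP}, and let $\Pi(Q):=Qe_3$. For a measure $\rho$ on $\bbs^2$, let $\hat\rho$ be its lift that is uniform on the fibers of $\Pi$. The uniform law lifts to Haar measure. Note that the minimizers of a lifted objective $\cE\circ\Pi$ form circles.

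\begin{theorem}\label{thm:SO3}
Let $\cE$ and $\rho_0$ satisfy \textbf{(S)} and one of \textup{(a)}, \textup{(b)}. Consider \eqref{PDE} on $SO(3)$ with objective $\cE\circ\Pi$ and initial law $\hat\rho_0$. For all sufficiently large $\alpha$, there is $T_*\in(0,C\alpha\epsilon_\alpha^2]$ with the following properties. On each $[0,T]$ with $T<T_*$, there is exactly one weak solution, and its field is uniformly Lipschitz. This solution satisfies \eqref{blowup}.
\end{theorem}

\begin{proof}
\textbf{Step 1: Reduction to the sphere.}
The map $\Pi$ is a Riemannian submersion with geodesic fibers. These are the orbits of right multiplication by the rotations about $e_3$. Let $\Pi Q=x$, and let $Q'$ be uniform on the fiber over $y$. Writing $Q^{-1}Q'$ in Euler angles gives
\begin{equation}\label{Euler}
\cos\big(\dist(Q,Q')/2\big)=\tfrac12|x+y|\cos\vartheta,\qquad\vartheta\text{ uniform on }[0,\pi/2].
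\end{equation}
The fiber average of $\Psi(Q,\cdot)$ is therefore $f(|x+y|)$, where
\[
f(s)=\frac4\pi\int_0^{\pi/2}\arccos^2\Big(\frac s2\cos\vartheta\Big)\dd\vartheta.
\]
The function $\arccos^2$ is smooth with negative derivative on $[0,1]$, so $f$ satisfies \eqref{fkernel}.

Let $\rho$ be the maximal solution on $\bbs^2$ for this $f$. The lift $\hat\rho_t$ has a density, so its field $\hat u_t$ is the negative gradient of $\int\Psi(\cdot,Q')\dd\mu[\hat\rho_t](Q')$. Thus $\hat u_t$ is the horizontal lift of $u_t$. It is Lipschitz, and $\cL_{\hat u}(\phi\circ\Pi)=(\cL_u\phi)\circ\Pi$. Averaging test functions over the fibers shows that $\hat\rho$ is a weak solution. Theorem \ref{thm:blowup} gives the bound on $T_*$ and the divergence of $\|\hat\rho_t\|_{L^p}$. Lemma \ref{lem:Lp} gives the rest of \eqref{blowup}.

\smallskip\noindent\textbf{Step 2: Uniqueness.}
On $SO(3)$ the set $\cC=\{\dist=\pi\}$ is a hypersurface and $\Theta$ is infinite, so we must modify Lemma \ref{lem:stab}. Fix $T<T_*$. In this step, constants may depend on $\alpha$ and $T$. We have $\delta\ge(\pi-\dist)/2\ge\cos(\dist/2)$. So \eqref{Euler} gives
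\begin{equation}\label{slab}
\hat\rho_t\{\delta(Q,\cdot)\le\eta\}\le2\eta\int\frac{\mathrm d\rho_t(y)}{|x+y|}\le C\eta\qquad\text{for all }Q,\ \eta>0,\ t\le T.
\end{equation}
The group $SO(3)$ is the quotient of a round three-sphere by the antipodal map. Off $\cC$, its logarithm is that of the sphere at less than half the diameter, and so has bounded derivative. In the notation of Lemma \ref{lem:stab}, it follows that
\[
|K(X,Y)-K(\bar X,\bar Y)|\le C\big(e+e'+\mathbf 1_{\{\delta\le2e\}}+\mathbf 1_{\{\delta\le2e'\}}\big),\qquad\delta=\delta(\bar X,\bar Y).
\]
Let the two pairs have the same law, with $\bar X\sim\hat\rho_t$ and $q:=\bE e^2>0$. By \eqref{slab}, $\bE'\mathbf 1_{\{\delta\le2e\}}\le Ce$. For the last term, let $\eta_k:=2^k\sqrt q$ and $E_k:=\{\eta_{k-1}<2e'\le\eta_k\}$ for $k\ge1$. At most $C\log(C/q)$ of these events are nonempty. By \eqref{slab} and the Cauchy--Schwarz argument of Lemma \ref{lem:stab}, the kernel $\mathbf 1_{\{\delta\le\eta\}}$ has operator norm at most $C\eta$ on $L^2$. Thus
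\[
\big\|\bE'\mathbf 1_{\{\delta\le2e'\}}\big\|_{L^2}\le C\eta_0+C\sum_{k\ge1}\eta_k\,\mathbb P(E_k)^{1/2}\le C\sqrt{q\log(C/q)}.
\]
The proof of Proposition \ref{prop:ws}(i) now gives $q(t)\le C\int_0^tq\log(C/q)\dd s$. By Osgood's lemma, $q\equiv0$.
\end{proof}

\appendix
\section{Proofs of Lemmas}\label{sec:A}

\subsection{Proof of Lemma \ref{lem:kernel}}\label{A:kernel}
We first show that $|\Hess\Psi|\le C\psi$ off $\cC$, where the Hessian is taken on $M\times M$. The bound $\Hess\Psi\le C$ follows from the second variation of energy, with a field that interpolates linearly in a parallel frame; compare \cite[Lemma 2.4]{HKP}.

For the lower bound, we may assume $x\ne y$ by continuity. Put $s:=\frac12\min(\delta(x,y),\operatorname{inj}(M))$. Extend the minimizing geodesic from $x$ to $y$ by a length $s'\le s$ at both ends, to points $x_{s'}$ and $y_{s'}$. Since $\sqrt2s<\delta(x,y)$, the pair $(x_{s'},y_{s'})$ never lies in $\cC$. The set of $s'$ for which the extension is minimizing is closed. It is also open in $[0,s]$, by continuity of the cut distance on the unit tangent bundle. So the full extension is minimizing. Hence the triangle inequality
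\[
\dist(x',y')\ge\dist(x_s,y_s)-\dist(x_s,x')-\dist(y',y_s)
\]
is an equality at $(x',y')=(x,y)$. The right side is smooth there, with Hessian at least $-C/s$. Thus $\Hess\dist\ge-C/s$, and $\Hess\Psi\ge\dist\cdot\Hess\dist\ge-C\psi$.

It follows that the $\bbr^n$-valued map $K$ has derivative $O(\psi)$ off $\cC$. If $\dist(x,\bar x)+\dist(y,\bar y)\le\delta(\bar x,\bar y)/2$, integrate this bound along a minimizing geodesic of $M\times M$. Otherwise, use $|K|\le D$.\qed

\subsection{Proof of Lemma \ref{lem:V}}\label{A:V}
Fix $o\in M$. Push Lebesgue measure forward under the Lipschitz maps of \textbf{(C)}, and then under a Borel nearest-point map $M\to\Cut(o)$. For $z\in\Cut(o)$, the latter sends $B_r(z)$ into $B_{2r}(z)$. Finally, average over the compact group of isometries fixing $o$. We obtain a finite invariant measure $\nu_o$ on $\Cut(o)$ with
\[
\nu_o(B_r(z))\ge cr^{d-3}\qquad\text{for }z\in\Cut(o),\ 0<r\le D.
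\]
For $x\in M$, let $\nu_x$ be the image of $\nu_o$ under any isometry taking $o$ to $x$. Define
\[
V(x,y):=\int k_0(y,z)\dd\nu_x(z).
\]
Fubini's theorem gives $\int V(x,y)\dd\rho(y)\le C\cU(\rho)$. The function $V$ is invariant under all isometries. It is smooth off $\cC$, because the isometry can locally be chosen to depend smoothly on $x$. By \eqref{super}, $\Delta_yV\le CV$ there. The geodesic symmetry at a midpoint of $x$ and $y$ exchanges them, so $V(x,y)=V(y,x)$. Hence also $\Delta_xV\le CV$.

For $r:=\dist(y,\Cut(x))>0$, integration over the ball of radius $r$ about a nearest cut point gives
\[
V(x,y)\ge c(2r)^{2-d}r^{d-3}\ge c/r.
\]
The same estimate with small balls shows that $V=\infty$ on $\cC$. It remains to check that $r\le C\delta(x,y)$. Let $(x',y')\in\cC$ be nearest to $(x,y)$. The transvection along a minimizing geodesic from $x'$ to $x$ is the time-one flow of a Killing field bounded by $C\dist(x,x')$. It therefore sends $y'$ to a point of $\Cut(x)$ within $C\delta(x,y)$ of $y$. Since also $r\le D$, we get $V\ge c\psi$.\qed

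\subsection{Proof of Lemma \ref{lem:examples}}\label{A:examples}
In a simply connected compact symmetric space, the cut point along each geodesic is its first conjugate point \cite{Cr}. We use the description of conjugate points in \cite[Chapter VII]{He}. Let $\mathfrak a\subset T_oM$ be a maximal abelian subspace, of dimension $\ell$, and let $G_o$ be the isotropy group. Its Lie algebra is $\mathfrak k_0\oplus\bigoplus_{\gamma>0}\mathfrak k_\gamma$, where $\mathfrak k_0$ centralizes $\mathfrak a$, $\dim\mathfrak k_\gamma=m_\gamma$, and $\sum_{\gamma>0}m_\gamma=d-\ell$. Every cut point lies in $G_o\cdot\exp_o(A_\gamma)$ for some root $\gamma$, where
\[
A_\gamma:=\{H\in\mathfrak a:|\gamma(H)|=\pi,\ |H|\le D\}.
\]
Along $t\mapsto\exp_o(tH)$, a Killing field from $\mathfrak k_\gamma$ is $\sin(t\gamma(H))$ times a parallel field. So the closed subgroup $G_\gamma\subset G_o$ fixing $\exp_o(A_\gamma)$ pointwise has Lie algebra containing $\mathfrak k_0\oplus\mathfrak k_\gamma$. Hence $G_o\cdot\exp_o(A_\gamma)$ is a smooth image of the compact set $(G_o/G_\gamma)\times A_\gamma$, whose dimension is at most
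\[
(d-\ell-m_\gamma)+(\ell-1)\le d-3.
\]
This proves \textbf{(C)}. The multiplicities equal $d-1$ for $\bbs^d$ and $2$ for Lie groups, and are at least $3$ for quaternionic Grassmannians \cite[Chapter X]{He}. The roots of a product are those of its factors.\qed

\subsection{Proof of Lemma \ref{lem:Lp}}\label{A:Lp}
First consider $\partial_t\rho=-\lambda\operatorname{div}(v\rho)+\frac{\sigma^2}2\Delta(a^2\rho)$, where $v$, $a>0$ and $\rho_0>0$ are smooth. Integration by parts gives
\begin{align*}
\ddt\int\rho^p&=-(p-1)\lambda\int\rho^p\operatorname{div}v-\frac{\sigma^2}2p(p-1)\int\rho^{p-2}\big(|\nabla(a\rho)|^2-\rho^2|\nabla a|^2\big)\\
&\le C_p\big(1+\Lip(v_t)^2+\Lip(a_t)^2\big)\int\rho^p.
\end{align*}
In general, mollify $v$ and $|v|$ separately in space and time, and add a small positive constant to the latter to obtain $a$. Approximate $\rho_0$ in $L^p$ by smooth positive densities. The coefficients converge in $L^2(0,t;C^0)$, and their Lipschitz constants are bounded by time averages of $C(1+\Lip(v_s))$. Since the limiting SDE has Lipschitz coefficients, the laws converge weakly. The claim follows from lower semicontinuity of the $L^p$ norm.\qed

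\end{document}
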